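# Prediction Intervals for Tensor Diffusion Index Forecasts at the Minimal Signal Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study diffusion index forecasts whose factors come from a Canonical Polyadic (CP) tensor factor model with $d$ entries and largest mode dimension $d_{\max}$. Chen, Han and Yu (2025) prove asymptotic normality from a warm start, under conditions that force both the sample size $T$ and the weakest squared factor strength $s_r^2$ to exceed $d_{\max}$. We construct a linear-time forecast that is asymptotically normal once $s_r\to\infty$, $Ts_r^2\gg\sqrt d\log d$ and $s_r^2(T+s_r^2)\gg d_{\max}$, provided each factor is correlated with the target. It needs no warm start, no bound on the ratio of factor strengths, and just over four moments. For matrix predictors both dimension conditions are necessary apart from the logarithm, which we remove under Gaussian errors. For higher orders, a better exponent in polynomial time would contradict the tensor PCA conjecture. We also obtain feasible intervals for separable error covariances without sparsity.

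## 1 Introduction

Diffusion index forecasts (Stock and Watson, 2002) compress many predictors into a few estimated factors and regress the target on them. Bai and Ng (2006) supplied prediction intervals that reflect the errors in both the coefficients and the factors. Many economic data sets, such as bilateral trade flows, have several cross-sectional indices. Stacking them into a vector discards structure that matters most when factors are weak.

Chen, Han and Yu (2025), hereafter CHY, extend this theory to CP tensor factor models with strengths $s_1\ge\dots\ge s_r$. Their main inferential result, Theorem 3.4, states that the forecast is asymptotically normal. It assumes exponential tails, a warm start whose accuracy depends on $s_1/s_r$, and a rate condition (their Assumption 3.4(vi)) that implies
$$s_r^2\gg d_{\max},\qquad T\gg d_{\max}s_1^2/s_r^2,\qquad s_r^2\gg s_1+\sqrt T. \tag{1}$$

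In this paper, we determine how much signal such a theorem needs. Consider square matrices with $s_i^2\asymp d^{\alpha_i}$ and $T\asymp d^{\vartheta}$, where $\alpha_r,\vartheta>0$.

| Result | Region |
|---|---|
| Normality in CHY requires | $\alpha_r>1/2$ and $1/2+\alpha_1-\alpha_r<\vartheta<2\alpha_r$ |
| Normality holds (Theorems 3.1–3.2) | $\alpha_r+\vartheta>1/2$ |
| No forecast is uniformly consistent (Theorem 4.1) | $\alpha_r+\vartheta<1/2$ |

Our forecast differs from that of CHY in two ways. First, it learns the loading spaces from cross moments between the tensor and the target, by a power iteration that uses new dates at each step. This removes the warm start and the exponential tails, at the cost of a relevance condition that excludes $r$ hyperplanes of coefficients. If a warm start is available, that condition is not needed and (1) can be replaced by $Ts_r^2\gg d_{\max}$. Second, it estimates the factor weights and the regression on different dates. Leakage from strong factors into weak ones is then a change of basis, which least squares ignores.

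The tensor structure also helps with the standard error. CHY estimate it by thresholding a sparse $d\times d$ covariance matrix. When the covariance is separable across modes, we give a consistent estimator that needs neither sparsity nor a threshold.

Several lines of work are close to ours. Hou, Gao and Tsay (2026) screen rows and columns of a matrix predictor using the same cross moments, and derive limit theory for the coefficients when the loadings have small supports. Our loadings may be dense, with every single cross moment below its noise level. Chang, Huang, Yao and Yu (2026) study inference on CP loadings under serially uncorrelated errors. Their use of standardized factor estimates as instruments resembles our warm-start step. For vector data, weak factors are treated by Bai and Ng (2023) and Jiang, Uematsu and Yamagata (2025), whose inference assumes $\alpha_r>1/2$, and through supervised selection by Giglio, Xiu and Zhang (2023) and Hounyo and Li (2026).

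We borrow several devices. Factor weights from a separate sample appear in Fan and Liao (2022), and cross-fitting in Chernozhukov et al. (2018). Decomposing the cross-moment tensor is multiway partial least squares (Bro, 1996). Power iterations on fresh blocks are analysed by Mitliagkas, Caramanis and Jain (2013) and Hardt and Price (2014). The $\sqrt d$ scale is familiar from Gaussian matrix and tensor denoising (Cai and Zhang, 2018; Zhang and Xia, 2018). Our contribution is valid forecast inference at that scale, for dependent, heavy-tailed data and arbitrarily unequal strengths.

Section 2 describes the model and the forecast. Section 3 gives the limit theory and the variance estimators. Section 4 contains lower bounds, and Section 5 concludes. Proofs are in the Appendix.

### 1.1 Notation and Preliminaries

As in CHY, $\otimes$, $\odot$ and $*$ are the outer, Kronecker and Khatri–Rao products, and $d=d_1\cdots d_K$. We write $\mathrm{mat}_k$ for the $d_k\times(d/d_k)$ unfolding. The spectral, Frobenius and maximum-entry norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. For a matrix $M$, $\sigma_r(M)$ is its $r$th singular value, $\mathrm{svd}_r(M)$ collects its $r$ leading left singular vectors, and $\mathrm{orth}(M)$ is an orthonormal basis of its column space $\mathrm{col}(M)$.

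The average over $t\in J$ is $\langle\cdot\rangle_J$. Limits are taken as $T,d\to\infty$, and $a\ll b$ means $a/b\to0$. The letters $c,C$ denote positive constants that may change between lines.

## 2 Model and Estimation

The model is
$$y_{t+h}=\beta_0^\top w_t+\beta_1^\top f_t+\epsilon_{t+h},\qquad \mathcal X_t=\sum_{i=1}^r s_if_{it}\,a_{i1}\otimes\cdots\otimes a_{iK}+\mathcal E_t .$$
Here $w_t\in\mathbb R^p$ is observed, $f_t\in\mathbb R^r$ is latent, and $\|a_{ik}\|=1$. The integers $K\ge2$, $r$, $p$ and $h$ are fixed and known.

Put $A_k=(a_{1k},\dots,a_{rk})$, $A=A_K*\cdots*A_1$ and $S=\mathrm{diag}(s_1,\dots,s_r)$, so that $x_t=\mathrm{vec}(\mathcal X_t)=ASf_t+e_t$. A subscript $-k$ means that mode $k$ is omitted from a product. With $z_t=(w_t^\top,f_t^\top)^\top$ and $\beta=(\beta_0^\top,\beta_1^\top)^\top$, the object of inference is $y_{T+h|T}=\beta^\top z_T$.

Let $\ell=\lceil\sqrt T\rceil$. To *split* an interval of dates is to cut it into consecutive blocks of equal, maximal length, discarding $\ell$ dates between neighbours. Split $\{1,\dots,T-\ell\}$ into $I_1,I_2$. Let $\xi_t$ be a fixed linear combination of $y_{t+h}$ and $w_t$, by default $\xi_t=y_{t+h}$. For $j=1,2$, split $I_{3-j}$ into $J_1,J_2,J_3$ and proceed as follows.

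**Step 1.** For each mode $k$, let $D_-=\min(d_k,d/d_k)$ and $D_+=d/D_-$. Let $H(J)$ be $\mathrm{mat}_k\langle\xi_t\mathcal X_t\rangle_J$, transposed if $d_k>\sqrt d$, so that it is $D_-\times D_+$. Let $L$ be the smallest integer at least $2+\log_2D_-$ that is even if $d_k\le\sqrt d$ and odd otherwise. Split $J_1$ into $J^{(1)},\dots,J^{(L-1)}$ and put $J^{(L)}=J_2$. From an independent standard Gaussian $D_-\times r$ matrix $Q_0$, compute
$$Q_l=\begin{cases}\mathrm{orth}\{H(J^{(l)})^\top Q_{l-1}\},& l\text{ odd},\\ \mathrm{orth}\{H(J^{(l)})Q_{l-1}\},& l\text{ even}.\end{cases}$$
Set $U_k=Q_L\in\mathbb R^{d_k\times r}$.

**Step 2.** Let $U=U_K\odot\cdots\odot U_1$, $V=\mathrm{svd}_r\langle U^\top x_tx_t^\top U\rangle_{J_3}$ and $P_j=UV$.

**Step 3.** Regress $y_{t+h}$ on $\hat z_t^{(j)}=(w_t^\top,x_t^\top P_j)^\top$ over $t\in I_j$, and call the OLS coefficient $\hat\beta^{(j)}$.

The forecast is
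$$\hat y_{T+h|T}=\tfrac12\sum_{j=1}^2\hat\beta^{(j)\top}\hat z_T^{(j)} .$$
It costs $O(dT)$ operations. We also consider two replacements for Step 1.

**Step 1′ (spectral start).** Split $J_1$ into $J',J''$ and let $Q_0=\mathrm{svd}_r\{H(J')H(J'')^\top\}$. Set $U_k=Q_0$ if $d_k\le\sqrt d$, and $U_k=\mathrm{orth}\{H(J_2)^\top Q_0\}$ otherwise.

**Step 1″ (warm start).** Let $U_k^0$ be orthonormal $d_k\times r$ matrices computed from $J_1$, with Kronecker product $U^0$. Put $g_t=U^{0\top}x_t$ and $O=(I+\langle g_tg_t^\top\rangle_{J_2})^{-1/2}$, and set
$$U_k=\mathrm{svd}_r\big\langle (Og_t)^\top\odot\{\mathrm{mat}_k(\mathcal X_t)U^0_{-k}\}\big\rangle_{J_2}.$$

## 3 Asymptotic Properties

We first study the weights $P_j$, then the forecast, and finally its standard error.

### 3.1 Estimation of Factors

**Assumption 3.1.**

(i) The process $(z_t,\epsilon_{t+h},e_t)$ is strictly stationary and $\alpha$-mixing, with $\alpha(m)\le C\exp(-cm^\gamma)$ for some $\gamma\in(0,1]$. Also $\log d\ll T^{\gamma/2}$.

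(ii) The process $\{e_t\}$ has mean zero and covariance $\Sigma_e$. It is independent of $\{(z_t,\epsilon_{t+h})\}$, whose law does not depend on $T$. For some $\nu>4$,
$$\mathbb E\|z_t\|^\nu+\mathbb E|\epsilon_{t+h}|^\nu+\sup_{\|v\|=1}\mathbb E|v^\top e_t|^\nu\le C.$$

(iii) The scores $z_t\epsilon_{t+h}$ have mean zero and are serially uncorrelated. The matrices $\Sigma_{zz}=\mathbb Ez_tz_t^\top$ and $\Omega=\mathbb Ez_tz_t^\top\epsilon_{t+h}^2$ are nonsingular, and $\mathbb P(z_t=0)=0$.

(iv) $\min_k\sigma_r(A_k)\ge c$, $\|\beta\|\le C$ and $s_r\to\infty$.

This is the setting of CHY with finite moments in place of exponential tails. Errors may be dependent across entries and over time. Uncorrelated scores underlie the variance formula in CHY, and the bound on $\log d$ follows from (1).

**Assumption 3.2.** $\min_i|\mathbb E\,\xi_tf_{it}|\ge c$.

For $\xi_t=y_{t+h}$ these moments are the last $r$ entries of $\Sigma_{zz}\beta$. The assumption therefore holds for every fixed $\beta$ outside $r$ hyperplanes.

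Define $W_j=P_j(A^\top P_j)^{-1}$. Statements about $W_j$ include the assertion that the inverse exists with probability tending to one. We have the exact identity
$$(P_j^\top AS)^{-1}P_j^\top x_t=f_t+S^{-1}W_j^\top e_t. \tag{2}$$
Thus $W_j$ determines the factor error up to a change of basis. Let $W_{LS}=A(A^\top A)^{-1}$ and $\phi^2=d_{\max}/(Ts_r^2)$.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds, that*
$$d_{\max}\ll s_r^2(T+s_r^2), \tag{3}$$
*and that one of the following applies.*

*(a) Step 1 is used, Assumption 3.2 holds, and $Ts_r^2\gg\sqrt d\log d$.*

*(b) Step 1′ is used, Assumption 3.2 holds, $\{e_t\}$ is a Gaussian process, and $Ts_r^2\gg\sqrt d$.*

*(c) Step 1″ is used, $1/\sigma_r(U_k^{0\top}A_k)=O_p(1)$ for all $k$, and $Ts_r^2\gg d_{\max}$.*

*Then, with $W_0=W_{LS}$,*
$$\|W_j-W_0\|=o_p(1+s_r/\sqrt T),\qquad j=1,2. \tag{4}$$
*If $\phi\to0$, the left side is $o_p(1)$.*

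No condition involves $s_1$. Condition (3) is automatic in case (c). It is also automatic in cases (a) and (b) when $d_{\max}\le C\sqrt d$, and hence when the modes have comparable sizes. The warm start in (c) need not be consistent.

### 3.2 Inference for the Diffusion Index Model

**Assumption 3.3.** The nonrandom matrix $W_0$ satisfies $\|W_0\|\le C$. With $\Gamma=W_0^\top\Sigma_eW_0$, we have $\sigma_r(\Gamma)\ge c$ and $\Gamma^{-1/2}W_0^\top e_t\xrightarrow{d}N(0,I_r)$.

CHY make this assumption for $W_0=B$, where $B=B_K*\cdots*B_1$ and $B_k=A_k(A_k^\top A_k)^{-1}$. For orthogonal loadings, $B=W_{LS}$. Write $\Sigma_\beta=\Sigma_{zz}^{-1}\Omega\Sigma_{zz}^{-1}$.

**Theorem 3.2.** *Let Assumptions 3.1 and 3.3 hold. Suppose each $P_j$ is computed from $I_{3-j}$ and independent randomization, and satisfies (4). This covers every case of Theorem 3.1, with $W_0=W_{LS}$. Then*
$$\frac{\hat y_{T+h|T}-y_{T+h|T}}{\sigma_T}\xrightarrow{d}N(0,1),\qquad \sigma_T^2=\frac1Tz_T^\top\Sigma_\beta z_T+\beta_1^\top S^{-1}\Gamma S^{-1}\beta_1, \tag{5}$$
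*and the ratio is asymptotically independent of $z_T$.*

*If also $s_r^2\gg\sqrt T$, then the vectors $\tilde\beta^{(j)}=\mathrm{diag}(I_p,SA^\top P_j)\hat\beta^{(j)}$ satisfy*
$$\sqrt T\{(\tilde\beta^{(1)}+\tilde\beta^{(2)})/2-\beta\}\xrightarrow{d}N(0,\Sigma_\beta).$$

The variance in (5) is the one obtained when $W_0$ is known. The condition $s_r^2\gg\sqrt T$ matters only for the coefficients, because the attenuation bias is always of smaller order than $\sigma_T$. Unlike the diagonal scaling in CHY, our change of basis for $\beta_1$ is a full matrix. It does not affect $\beta_0$ or the forecast.

**Remark 3.1.** Take $P_j=\hat B$, formed on $I_{3-j}$ from any loading estimates that are consistent up to sign and order. Then $W_j-B=o_p(1)$, and (5) holds with exactly the variance of CHY. So once their estimator is cross-fitted, consistency of its loadings suffices. Their theorem requires the loading error to be $o\{(s_1+\sqrt T)^{-1}\}$.

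### 3.3 Covariance Matrix Estimation

It remains to estimate $\Xi_j=P_j^\top\Sigma_eP_j$. Fix $j$, and let $\hat e_t=\mathrm{vec}(\hat{\mathcal E}_t)$ be the residuals from regressing $x_t$ on $P_j^\top x_t$ over $J_3$. Since $P_j^\top\hat e_t=0$, their sample covariance cannot be used directly.

Under separability, $\Xi_j$ can be recovered by projecting one mode at a time. We use partial traces, as in Aston, Pigoli and Tavakoli (2017):
$$\hat\Psi_k=\frac{d_k}{d}\big\langle U_k^\top\mathrm{mat}_k(\hat{\mathcal E}_t)\,\mathrm{mat}_k(\hat{\mathcal E}_t)^\top U_k\big\rangle_{J_3},\qquad \hat\psi=\frac1d\langle\|\hat e_t\|^2\rangle_{J_3},$$
$$\hat\Xi_j=\hat\psi^{\,1-K}\,V^\top(\hat\Psi_K\odot\cdots\odot\hat\Psi_1)V. \tag{6}$$
Under sparsity we follow Bickel and Levina (2008) and CHY. Let $\hat\Sigma_e$ be $\langle\hat e_t\hat e_t^\top\rangle_{J_3}$ with entries of magnitude at most $\lambda$ set to zero, and put
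$$\hat\Xi_j=P_j^\top\hat\Sigma_eP_j. \tag{7}$$

**Assumption 3.4.** One of the following holds.

(i) Estimator (6) is used, and $\Sigma_e=\psi\,\Sigma_K\odot\cdots\odot\Sigma_1$ for covariance matrices $\Sigma_k$ with $\mathrm{tr}\,\Sigma_k=d_k$ and $\psi\ge c$. Also $d\gg d_{\max}$ and $\phi\to0$.

(ii) Estimator (7) is used, $\|AS\|_{\max}\le C$, and $\max_i\sum_l|\Sigma_{e,il}|^q\le c_0(d)$ for some $q\in[0,1)$. Both $\|\langle e_te_t^\top\rangle_{J_3}-\Sigma_e\|_{\max}$ and $\|\langle f_te_t^\top\rangle_{J_3}\|_{\max}$ are $O_p(\sqrt{\log d/T})$. Finally, $\lambda\gg\sqrt{\log d/T}+s_r^{-1}$ and $c_0(d)\lambda^{1-q}\to0$.

Part (i) allows every $\Sigma_k$ to be dense. The maximal bounds in (ii) are the usual consequence of exponential tails (Fan, Liao and Mincheva, 2011). Part (ii) omits the restriction $d_{\max}=O(s_r^2\log d)$ contained in Assumption 3.5 of CHY.

Let $\hat\Sigma_\beta^{(j)}=\langle\hat z_t\hat z_t^\top\rangle^{-1}\langle\hat z_t\hat z_t^\top\hat\epsilon_{t+h}^2\rangle\langle\hat z_t\hat z_t^\top\rangle^{-1}$ be the sandwich estimator from the regression on $I_j$. Define
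$$\hat\sigma_T^2=\frac12\sum_{j=1}^2\Big\{\frac1T\hat z_T^{(j)\top}\hat\Sigma_\beta^{(j)}\hat z_T^{(j)}+\hat\beta_1^{(j)\top}\hat\Xi_j\hat\beta_1^{(j)}\Big\}.$$

**Theorem 3.3.** *Under the conditions of Theorem 3.1, Assumption 3.3 with $W_0=W_{LS}$, and Assumption 3.4, we have $\hat\sigma_T/\sigma_T\xrightarrow{p}1$. Hence $\hat y_{T+h|T}\pm q_{1-a/2}\hat\sigma_T$ covers $y_{T+h|T}$ with probability tending to $1-a$, where $q_{1-a/2}$ is the standard normal quantile.*

Generalized least squares, used for vector factor models by Choi (2012), can shorten the interval.

**Corollary 3.1.** *Suppose the conditions of Theorem 3.1 and Assumption 3.4(ii) hold, $\phi\to0$ and $\Sigma_e\succeq cI$. Let Assumption 3.3 hold for $W_0=\Sigma_e^{-1}A(A^\top\Sigma_e^{-1}A)^{-1}$. Replace $P_j$ by $\mathrm{orth}(\hat\Sigma_e^{-1}P_j)$ in Step 3 and (7). Then the conclusions of Theorems 3.2 and 3.3 hold with*
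$$\Gamma=(A^\top\Sigma_e^{-1}A)^{-1}\preceq B^\top\Sigma_eB .$$

This interval is asymptotically never longer than that of CHY, and the gain can be large. If $K=r=2$, $\Sigma_e=I$ and $a_{1k}^\top a_{2k}=\rho$ in both modes, the diagonal of $B^\top B$ exceeds that of $\Gamma$ by the factor $(1+\rho^2)/(1-\rho^2)$.

## 4 Lower Bounds

Consider the submodel with $r=h=1$, $p=0$ and $d_1\ge\dots\ge d_K$, in which all $f_t$, $\epsilon_t$ and entries of $\mathcal E_t$ are independent standard normal. The data are $\mathcal X_1,\dots,\mathcal X_T$ and $y_2,\dots,y_T$. The parameters are the unit loadings, $\beta\in[1,2]$ and $s_1\in[s/2,2s]$, for a given sequence $s\to\infty$. Assumptions 3.1–3.3 hold whenever $\log d\ll\sqrt T$, and $\sigma_T^2=f_T^2/T+\beta^2/s_1^2$.

**Theorem 4.1.** *Let $\hat y$ be any forecast, possibly randomized.*

*(i) If $\limsup Ts^2/\sqrt{d_1d_2}<1$, then for every $\varepsilon>0$,*
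$$\limsup_{T\to\infty}\ \inf_{\text{parameters}}\mathbb P(|\hat y-y_{T+1|T}|\le\varepsilon)\le\mathbb P(|N(0,1)|\le\varepsilon).$$

*(ii) Suppose $\hat y$ satisfies (5), with asymptotic independence from $f_T$, along every parameter sequence. Then $d_{\max}\ll s^2(T+s^2)$.*

*(iii) Suppose $\hat y$ is uniformly consistent and computable in time polynomial in $(d,T)$. Let $\mathcal Z$ be a standard Gaussian tensor. For every $\varepsilon>0$, there is a randomized polynomial-time test of $\mathcal Y=\mathcal Z$ against $\mathcal Y=\sqrt{2T}\,s\,a_1\otimes\cdots\otimes a_K+\mathcal Z$, with unknown unit $a_k$, whose error probabilities sum to at most $\varepsilon+o(1)$.*

For $K=2$, parts (i) and (ii) show that (5) requires both (3) and $\liminf Ts_r^2/\sqrt d\ge1$. Case (b) of Theorem 3.1 therefore has the exact order for matrices of every shape, and case (a) is within a logarithm of it. Below the threshold, no method beats the forecast zero at $\beta=1$ uniformly over the loadings.

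For $K\ge3$ and equal mode sizes, the tensor PCA conjecture asserts that no test as in (iii) exists when $Ts^2\le d^{1/2-c}$ (see Richard and Montanari, 2014; Zhang and Xia, 2018). Conditional on that conjecture, the exponent $1/2$ is optimal among polynomial-time forecasts.

## 5 Conclusion

For tensors with comparable mode sizes, normal prediction intervals remain valid down to $Ts_r^2$ of order $\sqrt d$, up to a logarithm, however unequal the factor strengths are. We do not know whether the logarithm is needed for non-Gaussian errors, or whether Assumption 3.2 can be dropped at this signal level without a warm start. The number of factors is taken as known, and finite-sample performance has not been examined.

## Appendix A: Proofs of Theorems

Call a random element *remote* from an interval $J$ if it is a function of independent randomization and of $(z_t,\epsilon_{t+h},e_t)$ at dates that all lie on one side of $J$, at distance at least $\ell$. Lemma B.1 lets us treat remote vectors as nonrandom in moment bounds. Throughout, $\omega=T^{-1/2}+s_r^{-1}$.

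### Proof of Theorem 3.1

Let $R_{(k)}=\mathrm{orth}(A_k)$. We first show that, with probability tending to one, $\mathrm{col}(U_k)=\mathrm{col}(R_{(k)}+Z_{(k)})$, where $R_{(k)}^\top Z_{(k)}=0$ and
$$\|Z_{(k)}\|_F=\begin{cases}o_p(1),&d_k\le\sqrt d,\\ O_p(\phi)+o_p(1),&d_k>\sqrt d.\end{cases} \tag{8}$$

**Case (a).** Fix $k$. Let $D_l$ be the number of rows of $Q_l$, which is $D_-$ for even $l$ and $D_+$ for odd $l$. Let $R_l$ be $\mathrm{orth}(A_k)$ or $\mathrm{orth}(A_{-k})$, according to the side of the unfolding on which $Q_l$ lives.

Put $m_l=|J^{(l)}|$ and $m=\min_lm_l$. Since $L\ell\ll T$, we have $m\asymp T/L$ and $m_L\asymp T$. Therefore
$$\delta:=\sqrt d/(ms_r^2)\to0,\qquad L/m\to0 .$$

The signal part of $\mathrm{mat}_k\langle\xi_t\mathcal X_t\rangle$ is $A_k\,\mathrm{diag}(s_i\langle\xi_tf_{it}\rangle)A_{-k}^\top$. So the matrix applied at step $l$ equals $R_l\Lambda_lR_{l-1}^\top+N_l$, where $N_l$ is the corresponding unfolding of $\langle\xi_t\mathcal E_t\rangle_{J^{(l)}}$. The mixing inequality (14) gives $\mathrm{Var}\langle\xi_tf_{it}\rangle_{J^{(l)}}\le C/m$. By Assumption 3.2 and Lemma B.2(i), there is $c_1>0$ with
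$$\mathbb P\{\sigma_r(\Lambda_l)<c_1s_r\}\le C/m. \tag{9}$$

Write $Y_l=Q_l(R_l^\top Q_l)^{-1}=R_l+Z_l$. Since $R_0^\top Q_0$ is an $r\times r$ standard Gaussian matrix, $\|Z_0\|_F^2=O_p(D_-)$. Given $\varepsilon>0$, choose a constant $M\ge1$ such that $\mathcal G_0=\{\|Z_0\|_F^2\le MD_-\}$ has probability at least $1-\varepsilon$. Define
$$\mathcal G_l'=\mathcal G_{l-1}\cap\{\sigma_r(\Lambda_l)\ge c_1s_r,\ \|R_l^\top N_lY_{l-1}\|\le c_1s_r/2\},\qquad \mathcal G_l=\mathcal G_l'\cap\{\|Z_l\|_F^2\le dT\}.$$
On $\mathcal G_l'$, Lemma B.2(iii) shows that $Y_l$ exists and $\|Z_l\|_F\le C\|N_lY_{l-1}\|_F/s_r$. Put $b_0=MD_-$ and $b_l=\mathbb E\|Z_l\|_F^2\mathbf 1_{\mathcal G_l'}$.

After multiplication by $\mathbf 1_{\mathcal G_{l-1}}$, each entry of $N_lY_{l-1}$ or $R_l^\top N_lY_{l-1}$ has the form $\langle\xi_tv^\top e_t\rangle_{J^{(l)}}$. Here $v$ is remote from $J^{(l)}$ and, for large $T$,
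$$\|v\|^2\le(1+\|Z_{l-1}\|_F^2)\mathbf 1_{\mathcal G_{l-1}}\le1+dT .$$
Lemma B.1(i), applied to $v/\sqrt{1+dT}$, bounds the second moment of that entry by $C(1+b_{l-1})/m_l$. The two matrices have $rD_l$ and $r^2$ entries respectively. Hence
$$b_l\le\frac{CD_l}{m_ls_r^2}(1+b_{l-1}),\qquad \mathbb P(\mathcal G_{l-1}\setminus\mathcal G_l)\le\frac Cm+\frac{C(1+b_{l-1})}{ms_r^2}+\frac{b_l}{dT}. \tag{10}$$

Apply the first inequality twice, using $D_-\le\sqrt d$ and $D_-D_+=d$. For even $l\ge2$ and large $T$,
$$b_l\le C\delta+C\delta^2(1+b_{l-2})\le(3+b_{l-2})/4 .$$
By induction, $b_l\le1+MD_-2^{-l}$ for even $l$. Bounding the odd terms by (10) and using $L\le4D_-$, we get
$$\sum_{l=0}^L(1+b_l)\le CMD_-\Big(1+\frac{D_+}{ms_r^2}\Big)\le CM\sqrt d .$$
Summing the second inequality in (10) now gives
$$\mathbb P(\mathcal G_0\setminus\mathcal G_L)\le C(L/m+M\delta+M/T)\to0.$$

By the choice of $L$, $b_l\le1+M$ for even $l\ge L-2$. If $L$ is even, then $b_L\le C\delta+C\delta^2(2+M)\to0$. If $L$ is odd, then (10) and $m_L\asymp T$ give $b_L\le C(2+M)\phi^2$. Since $\varepsilon$ is arbitrary, (8) follows.

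**Case (b).** Let $R_-$ and $R_+$ be the bases of the loading spaces on the two sides, and put $\Pi=I-R_+R_+^\top$. Write $H'=H(J')=R_-\Lambda'R_+^\top+N'$, and similarly for $H''$. Then
$$H'H''^\top=(H'R_+)(H''R_+)^\top+N'\Pi N''^\top .$$
By Lemma B.1, $\|N'R_+\|_F=O_p(\sqrt{D_-/T})=o_p(s_r)$, and likewise for $N''$. By (9), the first term has rank $r$ and $r$th singular value at least $cs_r^2$ with probability tending to one. By Lemma B.2(iii), its column space is $\mathrm{col}\{R_-+o_p(1)\}$.

To bound the second term, condition on $\{\xi_t\}$ and put $\kappa=\langle\xi_t^2\rangle_{J_1}=O_p(1)$. By (14), $(N',N'')$ is centred Gaussian with covariance norm at most $C\kappa/T$. For unit vectors $u,u'$, let $X=\Pi N'^\top u$ and $X'=\Pi N''^\top u'$. Again by (14), the conditional mean of $X^\top X'$ has magnitude at most $C\kappa D_+\alpha(\ell)^{1/2}=o_p(1/T)$.

Lemma 1 of Laurent and Massart (2000) gives, for $G\sim N(0,\Sigma)$ in $\mathbb R^D$,
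$$\mathbb P\big\{\big|\|G\|^2-\mathrm{tr}\,\Sigma\big|>2\|\Sigma\|(\sqrt{Dx}+x)\big\}\le2e^{-x}.$$
Apply this to both terms of $4X^\top X'=\|X+X'\|^2-\|X-X'\|^2$, with $x$ a large multiple of $D_-$. A union bound over two $1/4$-nets, each of size at most $9^{D_-}$, yields
$$\|N'\Pi N''^\top\|=O_p(\sqrt d/T)=o_p(s_r^2).$$

By Lemma B.2(ii), $\mathrm{col}(Q_0)=\mathrm{col}(Y_0)$ with $R_-^\top Y_0=I$ and $Y_0=R_-+o_p(1)$. This proves (8) if $d_k\le\sqrt d$. Otherwise, let $N$ be the noise part of $H(J_2)^\top$. Lemma B.1 gives $\|R_+^\top NY_0\|=O_p(T^{-1/2})$ and $\|NY_0\|_F=O_p(\sqrt{d_k/T})$. Then (8) follows from Lemma B.2(iii).

**Case (c).** Averages are over $J_2$. Write $g_t=Gf_t+\eta_t$, with $G=U^{0\top}AS$ and $\eta_t=U^{0\top}e_t$. By Lemma B.2(i), the pseudoinverse satisfies $\|G^+\|=O_p(1/s_r)$. Also $\langle\|\eta_t\|^2\rangle=O_p(1)$, and $\langle f_tf_t^\top\rangle$ has a nonsingular limit.

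Since $\|O\|\le1$ and $\langle\|Og_t\|^2\rangle\le r^K$, we have $\langle\|OGf_t\|^2\rangle=O_p(1)$. Hence $\|OG\|=O_p(1)$. Next put $\Theta=O\langle g_tf_t^\top\rangle$. Then
$$G^+O^{-1}\Theta=\langle f_tf_t^\top\rangle+o_p(1),\qquad \|G^+O^{-1}\|^2\le\|G^+\|^2+\langle\|G^+g_t\|^2\rangle=O_p(1),$$
so $1/\sigma_r(\Theta)=O_p(1)$.

The signal part of the matrix in Step 1″ is $A_kS\{\Theta*(U_{-k}^{0\top}A_{-k})\}^\top$. By Lemma B.2(i), the reciprocal of its $r$th singular value is $O_p(1/s_r)$. Write $\mathrm{vec}\{\mathrm{mat}_k(\mathcal E_t)U^0_{-k}\}=\Phi^\top e_t$, where $\Phi$ is remote and has $d_kr^{K-1}$ orthonormal columns. By Lemma B.1, the noise part has Frobenius norm at most
$$\|OG\|\,\|\langle f_te_t^\top\rangle\Phi\|_F+\|U^{0\top}\Sigma_e\Phi\|_F+\|U^{0\top}(\langle e_te_t^\top\rangle-\Sigma_e)\Phi\|_F=O_p(1+\sqrt{d_k/T}).$$
This is $o_p(s_r)$, so Lemma B.2(ii) gives $\|Z_{(k)}\|_F=o_p(1)$.

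**From (8) to (4).** We have $\sigma_r(U_k^\top A_k)\ge c(1+\|Z_{(k)}\|^2)^{-1/2}$, and at most one mode has $d_k>\sqrt d$. By Lemma B.2(i), $1/\sigma_r(U^\top A)=O_p(1+\phi)$. Condition (3) says that $\phi\ll1+s_r/\sqrt T$, so $(1+\phi)/s_r\to0$.

Consider the matrix with columns $|J_3|^{-1/2}U^\top x_t$, $t\in J_3$. Its signal part has column space $\mathrm{col}(U^\top A)$ and an $r$th singular value that diverges in probability. Its noise part is $O_p(1)$, because $U$ is remote from $J_3$. By Lemma B.2(ii), $\|(I-VV^\top)v\|=o_p(1)\|v\|$ uniformly over $v\in\mathrm{col}(U^\top A)$. Hence
$$\|W_j\|=1/\sigma_r(V^\top U^\top A)=O_p(1+\phi).$$

If $\phi\to0$, then $UU^\top A=A+o_p(1)$, and so $\tilde A:=P_jP_j^\top A=A+o_p(1)$. It follows that $W_j=\tilde A(\tilde A^\top\tilde A)^{-1}=W_{LS}+o_p(1)$.

Finally, every subsequence has a further subsequence on which $s_r/\sqrt T$ is bounded or diverges. In the first case $\phi\to0$. In the second, $1+\phi\ll s_r/\sqrt T$. Either way (4) holds. ∎

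### Proof of Theorem 3.2

Let $\theta=S^{-1}\beta_1$ and $\varrho=T^{-1/2}+\|\theta\|$. Since $\|\theta\|\le C/s_r$, we have $\varrho\le C\omega$, and (4) gives
$$\|W_j\|/s_r=O_p(\omega),\qquad \|(W_j-W_0)\theta\|=o_p(\varrho). \tag{11}$$

Fix $j$ and average over $I_j$. Put $u_t=S^{-1}W_j^\top e_t$ and $\tilde z_t=(w_t^\top,f_t^\top+u_t^\top)^\top$. By (2), $\tilde\beta^{(j)}$ is the OLS coefficient on $\tilde z_t$, and $\hat\beta^{(j)\top}\hat z_T^{(j)}=\tilde\beta^{(j)\top}\tilde z_T$.

The matrix $W_j$ is remote from $I_j$ and from $\{T\}$. Lemma B.1 and (11) yield
$$\langle\|u_t\|^4\rangle+\|u_T\|^4=O_p(\omega^4),\qquad \langle(\beta_1^\top u_t)^2\rangle=O_p(\varrho^2),$$
$$\langle u_t\epsilon_{t+h}\rangle=O_p(\omega/\sqrt T),\qquad \langle z_t\,\beta_1^\top u_t\rangle=O_p(\varrho/\sqrt T).$$
In particular $\langle\tilde z_t\tilde z_t^\top\rangle\xrightarrow{p}\Sigma_{zz}$, and $\langle u_t\,\beta_1^\top u_t\rangle=O_p(\omega\varrho)$ by Cauchy–Schwarz. Since $y_{t+h}=\beta^\top\tilde z_t+\epsilon_{t+h}-\beta_1^\top u_t$,
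$$\tilde\beta^{(j)}-\beta=\Sigma_{zz}^{-1}\langle z_t\epsilon_{t+h}\rangle_{I_j}+o_p(T^{-1/2})+O_p(\omega\varrho). \tag{12}$$

Let $\zeta_T=\sqrt T\,\Sigma_{zz}^{-1}\langle z_t\epsilon_{t+h}\rangle_{I_1\cup I_2}$. The scores have $\nu/2>2$ moments and $\sum_m\alpha(m)^{1-4/\nu}<\infty$, which are the conditions of the central limit theorem of Ibragimov (1962). The $O(\ell)$ discarded dates are negligible, so $\zeta_T\xrightarrow{d}N(0,\Sigma_\beta)$. If $s_r^2\gg\sqrt T$, then $\omega\varrho\ll T^{-1/2}$, and (12) proves the claim about the coefficients.

The error of the $j$th forecast is $\tilde z_T^\top(\tilde\beta^{(j)}-\beta)+\theta^\top W_j^\top e_T$. By (11), (12) and Lemma B.1(ii),
$$\hat y_{T+h|T}-y_{T+h|T}=T^{-1/2}z_T^\top\zeta_T+\theta^\top W_0^\top e_T+o_p(\varrho).$$
The vector $\zeta_T$ involves only dates up to $T-\ell$, and $e_T$ is independent of $(\zeta_T,z_T)$. So $\zeta_T$, $\Gamma^{-1/2}W_0^\top e_T$ and $z_T$ converge jointly to independent limits.

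Every subsequence has a further subsequence on which $(T^{-1/2},\Gamma^{1/2}\theta)/\varrho$ has a nonzero limit. Along it, $\sigma_T/\varrho$ converges in distribution to an almost surely positive variable. By the continuous mapping theorem, the ratio in (5) has a limit that is $N(0,1)$ conditionally on the limit of $z_T$. ∎

### Proof of Theorem 3.3

Both terms of $\hat\sigma_T^2$ can be evaluated in the coordinates $\tilde z_t$. By the previous proof, $\langle\|\tilde z_t-z_t\|^4\rangle$ and $\langle|\hat\epsilon_{t+h}-\epsilon_{t+h}|^4\rangle$ are $o_p(1)$. By Hölder's inequality, the first term is $T^{-1}\{z_T^\top\Sigma_\beta z_T+o_p(1)\}$.

By (11) and (12), $P_j\hat\beta_1^{(j)}=W_jS^{-1}\tilde\beta_1^{(j)}=W_0\theta+o_p(\varrho)$. Since $P_j$ is orthonormal and $\varrho/\sigma_T=O_p(1)$, it suffices to show that $\hat\Xi_j-\Xi_j=o_p(1)$.

Stack $f_t^\top$, $e_t^\top$ and $\hat e_t^\top$ over $J_3$ into $F$, $E$ and $\hat E$. Let $\Pi$ now project onto the columns of $\tilde F=F+EW_jS^{-1}$. By (2),
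$$\hat E=(I-\Pi)(E-EW_jA^\top).$$
Because $W_j=UU^\top W_j$ and $U$ is remote from $J_3$, we have $\|EW_j\|_F=O_p(\sqrt T\|W_j\|)$. Hence $\|EW_jS^{-1}\|=O_p(\sqrt T\omega)$ and $1/\sigma_r(\tilde F)=O_p(T^{-1/2})$. Thus, for every matrix $\Phi$ with $d$ rows,
$$\|(\hat E-E)\Phi\|_F\le O_p(T^{-1/2})\|F^\top E\Phi\|_F+O_p(\omega)\|E\Phi\|_F+\|EW_jA^\top\Phi\|_F, \tag{13}$$
where the $O_p$ factors do not depend on $\Phi$.

*Separable case.* Here $\|W_j\|=O_p(1)$. Take $\Phi=I_d$, or take $\Phi$ with $\Phi^\top e_t=\mathrm{vec}\{U_k^\top\mathrm{mat}_k(\mathcal E_t)\}$. It is remote and has $m=d$ or $m=rd/d_k$ orthonormal columns, so $m\to\infty$. By Lemma B.1, $\|E\Phi\|_F$ and $\|F^\top E\Phi\|_F$ are $O_p(\sqrt{Tm})$. The last term of (13) is $O_p(\sqrt T)$. So the left side is $o_p(\sqrt{Tm})$, and replacing residuals by true errors changes $\hat\psi$ and $\hat\Psi_k$ by $o_p(1)$.

After that replacement, $\hat\psi$ and each entry of $\hat\Psi_k$ are averages of terms $v^\top\langle e_te_t^\top\rangle v'$ with remote unit vectors $v,v'$. Lemma B.1(iii) and separability give
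$$\hat\psi=\psi+o_p(1),\qquad \hat\Psi_k=\psi\,U_k^\top\Sigma_kU_k+o_p(1).$$
The norms $\|\Sigma_k\|$ are at least one and have bounded product, so each is bounded. Therefore $\hat\Xi_j=V^\top U^\top\Sigma_eUV+o_p(1)=\Xi_j+o_p(1)$.

*Sparse case.* Let $\Phi$ range over the coordinate vectors. The last term of (13) is at most $\|EW_jS^{-1}\|\,\|SA^\top\Phi\|=O_p(\sqrt T\omega)$, uniformly in $\Phi$. Hence
$$\max_\Phi T^{-1/2}\|(\hat E-E)\Phi\|=O_p(\sqrt{\log d/T}+\omega).$$
By Cauchy–Schwarz, $\|\langle\hat e_t\hat e_t^\top\rangle-\Sigma_e\|_{\max}\le\lambda/2$ with probability tending to one. On that event, entries with $|\Sigma_{e,il}|\le\lambda/2$ are set to zero, and the others have error at most $3\lambda/2$. Each error is thus at most $3|\Sigma_{e,il}|^q\lambda^{1-q}$. Summing along rows gives $\|\hat\Sigma_e-\Sigma_e\|\le3c_0(d)\lambda^{1-q}\to0$. ∎

### Proof of Corollary 3.1

The new weights depend only on $I_{3-j}$ and the independent randomization. Their normalized version is $\hat\Sigma_e^{-1}W_j(A^\top\hat\Sigma_e^{-1}W_j)^{-1}$. Since $W_j=W_{LS}+o_p(1)$ and $\|\hat\Sigma_e-\Sigma_e\|=o_p(1)$, this equals $W_0+o_p(1)$. So Theorem 3.2 and the first two paragraphs of the preceding proof apply.

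Finally, $A^\top B=I$ gives $W_0^\top\Sigma_e(B-W_0)=0$. Hence $B^\top\Sigma_eB-\Gamma=(B-W_0)^\top\Sigma_e(B-W_0)\succeq0$. ∎

### Proof of Theorem 4.1

**(i)** We use the second-moment method for spiked models (cf. Montanari, Reichman and Zeitouni, 2015). Take $\beta=1$ and $s_1=s$. For $k=1,2$, give $a_k$ independent symmetric entries $\pm d_k^{-1/2}$, and fix the other loadings. Let $a,a'$ be independent copies of the vectorized loading, and put $\Delta=\sqrt{d_1d_2}$. Applying $\cosh x\le e^{x^2/2}$ twice, with $g\sim N(0,1)$, gives for $0\le u<\Delta$
$$\mathcal L(u):=\mathbb Ee^{ua^\top a'}\le\mathbb Ee^{u^2(a_2^\top a_2')^2/(2d_1)}=\mathbb Ee^{ug\,a_2^\top a_2'/\sqrt{d_1}}\le\mathbb Ee^{u^2g^2/(2\Delta^2)}=(1-u^2/\Delta^2)^{-1/2}.$$

Given $f=(f_1,\dots,f_T)$, let $L_f$ be the likelihood ratio of the tensors against pure noise, averaged over $a$. With $f'=(f_1,\dots,f_{T-1},0)$, the Gaussian moment formula gives
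$$\mathbb E_{\rm noise}(L_f-L_{f'})^2=\mathcal L(s^2\|f\|^2)-\mathcal L(s^2\|f'\|^2).$$
For some $\kappa<1$, $s^2\|f\|^2\le\kappa\Delta$ with probability tending to one. The function $\mathcal L$ is convex and bounded on $[0,(1+\kappa)\Delta/2]$, so its slope on $[0,\kappa\Delta]$ is at most $C/\Delta$. On that event the last display is at most $Cs^2f_T^2/\Delta\le Cf_T^2/T$.

So replacing $\mathcal X_T$ by pure noise changes the joint law of $f_T$ and the data by $o(1)$ in total variation. After the replacement, $\hat y$ is independent of $f_T\sim N(0,1)$, and the bound follows.

**(ii)** Fix $\eta\in(0,1)$ and $a_2,\dots,a_K$. Contracting $\mathcal X_t$ with these loadings is sufficient and leaves $x_t=sf_ta+e_t\in\mathbb R^{d_1}$, where $s_1=s\|a\|$. Draw $a\sim N(0,I/d_1)$, so that $s_1/s\to1$ in probability. Draw $\beta$ uniformly on $[1,1+\eta]$, and draw $u$ from $N(0,1)$ conditioned on $[1,1+\eta]$. Put
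$$v=\frac1{s^2}+\frac{d_1}{Ts^4},\quad \varsigma^2=\frac1T+\frac1{s^2},\quad \varsigma_*^2=\frac1T+v,\quad \delta_1=\frac{\varsigma}{T\varsigma_*^2},\quad \delta_2=\frac{\varsigma v}{\varsigma_*^2}.$$
Then $\delta_1+\delta_2=\varsigma\to0$.

Let $\mathbb P_0$ be the law of $(\beta,u,\text{data})$ when the data have coefficient $\beta$ and $f_T=u$. Let $\mathbb P_1$ be its law when the data instead use $\beta+\delta_1$ and $u+\delta_2$. Define
$$\mathcal R=(\hat y-\beta u)/(u^2/T+\beta^2/s^2)^{1/2}.$$
Convergence along every parameter sequence is uniform convergence, so $\mathcal R\xrightarrow{d}N(0,1)$ under $\mathbb P_0$.

The shift changes the prior by $o(1)$ in total variation and raises the target by at least $\varsigma$. The denominator of $\mathcal R$ is at most $(1+\eta)\varsigma$, and the shift changes it by a factor $1+o(1)$. So under $\mathbb P_1$, $\mathcal R\ge\mathcal R'+b$, where $\mathcal R'\xrightarrow{d}N(0,1)$ and $b=1/(1+\eta)$. In the variational inequality
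$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ge\mathbb E_1\varphi(\mathcal R)-\log\mathbb E_0e^{\varphi(\mathcal R)},$$
take $\varphi(x)=b\max\{-M,\min(x,M)\}$. Letting $T\to\infty$ and then $M\to\infty$ gives $\liminf\mathrm{KL}\ge b^2/2$.

For an upper bound, reveal $f_1,\dots,f_{T-1}$ and put $\tau=s^2\sum_{t<T}f_t^2$. The responses contribute at most $T\delta_1^2/2$, and $x_1,\dots,x_{T-1}$ contribute nothing. Given these variables, $a\sim N(\bar a,I/(d_1+\tau))$. By Jensen's inequality,
$$\mathbb E\|\bar a\|^2=\mathbb E\frac{\tau}{d_1+\tau}\le\frac{Ts^2}{d_1+Ts^2}=\frac1{s^2v}.$$
Under $\mathbb P_0$, $x_T$ is conditionally $N\big(su\bar a,\{1+s^2u^2/(d_1+\tau)\}I\big)$. The change in its mean contributes at most $\delta_2^2/(2v)$.

The relative change in its variance is some $\varpi\in[0,5s^2\delta_2/(d_1+\tau)]$. Since $\mathbb E(Ts^2/\tau)=T/(T-3)$, we have $\mathbb E(d_1+\tau)^{-1}\le C/(d_1+Ts^2)$. The change in variance therefore contributes
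$$\mathbb E\,\tfrac{d_1}2\{\varpi-\log(1+\varpi)\}\le Cs^4\delta_2^2\,\mathbb E(d_1+\tau)^{-1}\le C\delta_2^2/(Tv).$$
Altogether,
$$\mathrm{KL}\le\tfrac12\{1+o(1)\}(T\delta_1^2+\delta_2^2/v)=\tfrac12\{1+o(1)\}\varsigma^2/\varsigma_*^2.$$
Letting $\eta\downarrow0$ gives $\varsigma_*/\varsigma\to1$. This is equivalent to $d_1\ll s^2(T+s^2)$.

**(iii)** Draw $f\sim N(0,I_T)$ and put $b=f/\sqrt{2T}$, so that $\|b\|\le1$ with probability tending to one. On that event, draw a standard Gaussian $d\times T$ matrix $G$ and set
$$(x_1,\dots,x_T)=\mathrm{vec}(\mathcal Y)\,b^\top+G(I_T-bb^\top)^{1/2},\qquad y_{t+1}=f_t+\epsilon_{t+1}.$$
Given $f$, the noise in this matrix is standard Gaussian. Under the alternative, the data follow the submodel with $\beta=1$ and $s_1=s$, up to $o(1)$ in total variation. Under the null, they are independent of $f_T$ up to $o(1)$.

Reject when $|\hat y-f_T|\le\varepsilon$. The power tends to one, and the size is at most $\mathbb P(|N(0,1)|\le\varepsilon)+o(1)\le\varepsilon+o(1)$. ∎

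## Appendix B: Lemmas and Proofs

We use the inequality of Davydov (1968). If $X$ and $Y$ are measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$, and $1/a+1/b<1$ with $a,b\in(1,\infty]$, then
$$|\mathrm{Cov}(X,Y)|\le C\alpha^{1-1/a-1/b}\|X\|_{L^a}\|Y\|_{L^b}. \tag{14}$$

**Lemma B.1.** *Let Assumption 3.1 hold and let $J\subset\{1,\dots,T\}$ be an interval. Let $\chi_t$ be a linear combination of $(z_t,\epsilon_{t+h})$ with bounded coefficients. If $(v,v')$ is remote from $J$ and $\|v\|,\|v'\|\le1$, then for large $T$:*

*(i) $|J|\,\mathbb E\langle\chi_tv^\top e_t\rangle_J^2\le C\,\mathbb E\|v\|^2+(dT)^{-1}$;*

*(ii) $\mathbb E(v^\top e_t)^4\le C$ for $t\in J$;*

*(iii) $|J|\,\mathbb E\langle v^\top(e_te_t^\top-\Sigma_e)v'\rangle_J^2\le C$.*

For $O_p$ bounds with unbounded remote vectors, we apply the lemma after normalizing them.

*Proof.* First let $v,v'$ be nonrandom. Part (ii) follows from the moment assumption. The summands in (i) and (iii) are centred, with $L^{\nu/2}$ norms at most $C\|v\|$ and $C$. So (14) and $\sum_m\alpha(m)^{1-4/\nu}<\infty$ give the bounds $C\|v\|^2$ and $C$. The lemma therefore holds when $(v,v')$ is independent of the dates in $J$.

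In general, each left side is the expectation of a sum of at most $d^4$ products $XY$. Here $X$ is a monomial in the entries of $(v,v')$, with $|X|\le1$. The variable $Y$ depends only on dates in $J$, and $\|Y\|_{L^{\nu/4}}\le CT$. By (14), replacing $(v,v')$ with an independent copy changes the expectation by at most $Cd^4T\alpha(\ell)^{1-4/\nu}$. This is $o\{(dT)^{-1}\}$ because $\log d\ll T^{\gamma/2}$. ∎

**Lemma B.2.**

*(i) If $M_1,\dots,M_n$ each have $r$ columns, then $\sigma_r(M_1*\cdots*M_n)\ge\prod_i\sigma_r(M_i)$.*

*(ii) If $M$ has rank $r$ and $V=\mathrm{svd}_r(M+N)$, then $\|(I-VV^\top)v\|\le2\|N\|\,\|v\|/\sigma_r(M)$ for all $v\in\mathrm{col}(M)$.*

*(iii) Let $R,R'$ have $r$ orthonormal columns, let $H=R\Lambda R'^\top+N$, and let $R'^\top Y=I_r$. Suppose $\sigma_r(\Lambda)\ge\sigma>0$ and $\|R^\top NY\|\le\sigma/2$. Then $\mathrm{col}(HY)=\mathrm{col}(R+Z)$, where $R^\top Z=0$ and $\|Z\|_F\le2\|NY\|_F/\sigma$.*

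*Proof.* (i) The Khatri–Rao product consists of $r$ columns of the Kronecker product. The smallest singular value of the latter is $\prod_i\sigma_r(M_i)$.

(ii) We have $\|(I-VV^\top)M\|\le\sigma_{r+1}(M+N)+\|N\|\le2\|N\|$, and $v=MM^+v$.

(iii) The matrix $R^\top HY=\Lambda+R^\top NY$ has an inverse of norm at most $2/\sigma$. Take $Z=(I-RR^\top)NY(R^\top HY)^{-1}$. ∎
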